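# Pure Top Bins by Retraining: Mixture Proportion Estimation under a Convex Hull Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The fraction $\alpha$ of positives in unlabeled data can be estimated at the parametric rate once a classifier isolates a *pure top bin* of positives. When can such a classifier be trained? We show that one geometric condition suffices: the mean feature vector of the positives lies outside the closed convex hull of the negatives. The classes may overlap and the model may be misspecified.

One round of positive-versus-unlabeled logistic regression can fail even on separable data. Under our condition, however, repeated reweighting and retraining drives the bias of the best bin to zero. In population, this holds at arbitrary stationary points of any model whose last layer includes the features. For bounded features with margin $\gamma$ and $n\gtrsim\gamma^{-4}$ samples, a tuning-free, polynomial-time version finds a top bin of mass $\Omega(\gamma^2)$ and bias $O(1/(\gamma^2\sqrt n))$, in any dimension. A second estimator has error $O(1/(\gamma\sqrt n))$, which is minimax optimal up to a factor $\log^3(1/\gamma)$. We derive the condition from several anchor set assumptions. For a known positive distribution, we also show that statistical query algorithms can succeed over a family of anchor sets only if the condition holds for some feature map.

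## 1 Introduction

Suppose that we have examples of a familiar class, and an unlabeled pool in which they are mixed with something new. How much must we learn about the new class in order to count it? Ideally very little, since it is the part of the data that we are least able to model.

This is the problem of *Mixture Proportion Estimation* (MPE), the first step in learning from positive and unlabeled (PU) data. Garg, Wu, Smola, Balakrishnan and Lipton [1] showed that it suffices to have a classifier whose highest scores go only to positives. Their Best Bin Estimation (BBE) then converges at the rate $n^{-1/2}$. They observed that Positive-versus-Unlabeled (PvU) training often produces such a *pure top bin*, and that their iterative procedure (TED)$^n$ improves it. They left open which distributional properties make a pure bin arise, and how to analyze such procedures on non-separable data.

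It is not enough that a purely positive region, or *anchor set*, exists. Searching for it is a nonconvex problem, and a misspecified classifier need not rank it first. Proposition 1 gives linearly separable data in the plane on which PvU logistic regression leads BBE to target $2/3$, although $\alpha=1/2$.

In this paper, we show that it suffices for the model to contain a *witness*: a function that is nonpositive on the negatives and has positive *mean* on the positives. For example, let the positives be standard Gaussian and let the negatives follow any distribution on $\{x_1\le-1\}$. Then $x_1+1$ is a witness, although the classes overlap and the posterior can be arbitrarily complicated. Given a witness, we prove three results.

1. Retraining a PvU classifier on positives weighted by their previous scores recovers $\alpha$ in population (Theorem 1). An analogous statement holds for ordinary logistic regression (Proposition 1).
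2. With bounded features, the same iteration on a single sample finds a large, nearly pure top bin and a $\sqrt n$-consistent estimate in polynomial time (Theorem 2).
3. With bounded features and a witness of margin $\gamma$, the minimax error is $1/(\gamma\sqrt n)$ up to logarithms, and it is attained in polynomial time (Theorems 3 and 4).

Retraining works because it is a power iteration. With an unrestricted model, round $t$ would return the $t$-th power of the density ratio, which concentrates on the anchor set. Misspecification destroys this formula, but two inequalities survive. In each round, the norm of the weights grows by a factor of at most $1/\alpha$, while their correlation with the witness grows by a factor of at least $1/\alpha$. A correlation cannot outgrow a norm, so the growth rate reveals $\alpha$.

Witnesses are easy to construct because they need not approximate any classifier. For instance, let the positives follow an unknown isotropic log-concave law, and let the negatives follow *any* law that avoids an unknown halfspace of constant positive mass. We obtain error $\mathrm{poly}(d)/\sqrt n$ in polynomial time (Section 6).

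## 2 Related Work

Blanchard et al. [2] identified $\alpha$ under irreducibility, and Scott [3] obtained the rate $n^{-1/2}$ under an anchor set. Their estimator searches over a class of sets, which is generally intractable in high dimension. The classifier-based methods of [4, 5, 6] are justified when the PvU posterior is learned correctly. BBE [1] needs only a pure top bin, but takes the classifier as given. Kato et al. [7] also proposed alternating between the classifier and the proportion. Hirose et al. [8] identify the proportion through conditional independence.

The closest algorithmic guarantee is due to Ramaswamy et al. [9]. Their kernel estimator converges at the rate $n^{-1/2}$ when the negatives sit at the global minimum of a function in the kernel space that has a larger mean on the positives. Up to a constant, this is a *nonnegative* witness. For the Gaussian kernel, analyticity rules it out whenever the negatives have a density. Under an anchor set and a universal kernel they prove consistency without a rate, and we obtain $n^{-1/2}$. Inouzhe [10] recently obtained this rate for a different quantity, total variation, when a kernel function separates the unshared parts of two laws.

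One-sided polynomials appear in reliable learning [11]. In particular, Diakonikolas et al. [12] use sign-matching polynomials much like our witnesses. That work and its recent extension [13] seek to cover the whole pure region. They observe labeled negatives and require a Gaussian or Gaussian-smooth marginal.

Several of our tools are borrowed. Our loss is a one-sided version of least-squares density ratio fitting [14]. Our iteration is a nonlinear inverse power method [15, 16], and iterated ratio fitting has been used to estimate stationary distributions [17]. Online gradient descent on losses that are convex only in expectation was used for label noise in [18]. To our knowledge, the witness condition for MPE and the global guarantees under it are new.

## 3 Problem Setup

Let $P$ and $N$ be the positive and negative distributions on $\mathcal X$. The unlabeled distribution is
$$U=\alpha P+\nu,\qquad \nu=(1-\alpha)N .$$
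We write $Q[g]=\int g\,dQ$ and $g_+=\max(g,0)$. We observe independent samples $x_1,\dots,x_n\sim P$ and $u_1,\dots,u_n\sim U$, with empirical measures $\widehat P$ and $\widehat U$.

A *top bin* of a score $f$ is a set $B=\{f\ge c\}$ with $P(B)>0$. Its *ratio* is $U(B)/P(B)=\alpha+\nu(B)/P(B)$, and the last term is its *bias*. BBE targets the smallest ratio among top bins.

**Definition 1.** A *witness* is a function $h$ with $h\le0$ $N$-almost surely and $P[h]>0$.

For finite-sample results, we fix a measurable map $\phi$ from $\mathcal X$ to the unit ball of a separable Hilbert space, and write $f_\theta=\langle\theta,\phi\rangle$. The *margin* is
$$\gamma=\max\{P[f_v]:\ \|v\|\le1,\ f_v\le0\ \ N\text{-a.s.}\}.$$
By cone duality, $\gamma$ is the distance from $P[\phi]$ to the closed convex cone generated by the support of the negative features. If $\phi$ has a nonzero constant coordinate, then $\gamma>0$ exactly when $P[\phi]$ lies outside the closed convex hull of that support. Our algorithms do not know $\gamma$.

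Given $\delta\in(0,1)$, we set
$$\xi=\frac{8+\sqrt{2\log(6/\delta)}}{\sqrt n}$$
and assume $\xi\le1/2$. Running time counts arithmetic operations and kernel evaluations.

## 4 Mixture Proportion Estimation

We first study retraining in population, and then turn to finite samples. Appendix A contains the proofs.

**Retraining.** Start from $w_0=1$. In round $t$, fit $f_t$ to the PvU loss
$$L_t(f)=\tfrac12U[f_+^2]-P[w_{t-1}f],$$
and set
$$r_t=\frac{U[(f_t)_+^2]}{P[(f_t)_+^2]},\qquad w_t=\frac{(f_t)_+}{\sqrt{P[(f_t)_+^2]}}.$$
Each round thus discards the *positives* with low scores. By contrast, (TED)$^n$ discards unlabeled points with high scores.

Let $\mathcal F\subseteq L^2(P+U)$ be a linear space containing the constants. We ask only that $f_t\in L^2(P+U)$ satisfy the stationarity equations
$$U[(f_t)_+\,g]=P[w_{t-1}\,g]\qquad\text{for all }g\in\mathcal F\cup\{f_t\}.\tag{1}$$
They hold for any minimizer over $\mathcal F$. They also hold for a network whose last linear layer is stationary and receives features spanning $\mathcal F$, for example through a skip connection. The other layers may change arbitrarily between rounds.

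**Theorem 1.** *Suppose that (1) holds in every round. Then $r_t\ge\alpha$, and $f_t$ has a top bin with ratio at most $r_t$. If $h\in\mathcal F$ is a witness, then*
$$\min_{t\le T}r_t\le\alpha\left(\frac{\sqrt{P[h_+^2]}}{P[h]}\right)^{1/T}.$$
*More generally, every $h\in\mathcal F$ with $P[h]>0$ satisfies $\inf_t r_t\le\alpha+\nu[h_+^2]/P[h]^2$.*

With a witness, the iteration therefore approaches the global infimum of the nonconvex ratio $U[f_+^2]/P[f_+^2]$. The proof rests on the following recursion.

**Lemma 1.** *Let $\alpha,\beta,H\ge0$, and let $a_0,\dots,a_T$ be real numbers with $a_T\le H$. Suppose that $z_t,e_t>0$ satisfy*
$$(\alpha+e_t)z_t\le1,\qquad a_{t-1}\le z_t(\alpha a_t+\beta\sqrt{e_t})\qquad(1\le t\le T).$$
*Then, with $e_*=\min_te_t$,*
$$a_0\le\frac{\beta}{\sqrt{e_*}}+\Big(\frac{\alpha}{\alpha+e_*}\Big)^TH .$$

**Off-the-shelf training.** The same phenomenon occurs for logistic regression. Let $\sigma$ be the sigmoid and let $W_0=1$. In round $t$, take $f_t$ to be stationary along $\mathcal F$ for
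$$P[W_{t-1}\log(1+e^{-f})]+U[W_{t-1}\log(1+e^{f})].$$
Then set $W_t=W_{t-1}\sigma(f_t)$ and $R_t=U[W_t]/P[W_t]$.

**Proposition 1.** *(a) There are linearly separable $P,N$ on $\mathbb R^2$, with $\alpha=1/2$, for which the unique affine minimizer in round one has smallest top-bin ratio $2/3$.*

*(b) For any $P,N,\alpha$, the score $W_t$ has a top bin with ratio at most $R_t$. If $\mathcal F$ contains a witness $h\le1$, then $\min_{t\le T}(1+R_t)\le(1+\alpha)P[h]^{-1/T}$.*

**Finite samples.** Algorithm 1 uses the same sample in every round. Its only input parameter is the confidence level.

> **Algorithm 1: Retraining on Top Positives**
>
> 1. If $\widehat P[\phi]=0$, return $\widehat\alpha=1$. Otherwise set $w_0=1$ and $T=\lceil\xi^{-1}\log(1/\xi)\rceil$.
> 2. For $t=1,\dots,T$:
>    - Let $\widehat L_t(\theta)=\frac12\widehat U[(f_\theta)_+^2]-\widehat P[w_{t-1}f_\theta]+\frac92\xi\|\theta\|^2$.
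>    - Find $\theta_t$ with $\|\nabla\widehat L_t(\theta_t)\|\le\xi\|\theta_t\|$, and put $f_t=f_{\theta_t}$.
>    - Set $z_t=\widehat P[(f_t)_+^2]^{1/2}$ and $w_t=(f_t)_+/z_t$.
>    - Set $\alpha_t=\big(\widehat U[(f_t)_+^2]+4\xi\|\theta_t\|^2\big)/z_t^2$.
> 3. Return $\widehat\alpha=\min(1,\min_t\alpha_t)$ and the classifier $f_t$ with the smallest $\alpha_t$.

**Theorem 2.** *Algorithm 1 can be run with $O(n\log^2n)$ gradient evaluations. With probability at least $1-\delta$, we have $\widehat\alpha\ge\alpha$, and every $h=f_v$ with $\|v\|\le1$ and $P[h]>2\xi$ satisfies*
$$\widehat\alpha\le\alpha+\frac{\nu[h_+^2]+24\xi}{(P[h]-2\xi)^2}.$$
*If $\gamma^2\ge29\xi$, then on the same event $\widehat\alpha\le\alpha+29\xi/\gamma^2$, and the returned classifier has a top bin $B$ with*
$$P(B)\ge\frac{\gamma^2}{29},\qquad\frac{\nu(B)}{P(B)}\le\frac{29\xi}{\gamma^2}.$$

**The optimal rate.** A search over two scalars improves the dependence on $\gamma$. For $a\le\alpha$, the measure $U-aP$ is nonnegative. Hence
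$$J_{a,\lambda}(\theta)=(U-aP)[(f_\theta)_+]-\lambda P[f_\theta]$$
is convex, although its empirical version need not be. One pass of stochastic gradient descent needs only the population convexity.

> **Algorithm 2: One-Pass Estimation**
>
> 1. Let $\Gamma=\{0,\xi,2\xi,\dots\}\cap[0,1]$. For each $(a,\lambda)\in\Gamma^2$:
>    - Start at $\theta_1=0$. For $i=1,\dots,n$, let
>      $$g_i=\mathbf 1\{f_{\theta_i}(u_i)>0\}\phi(u_i)-\big(a\mathbf 1\{f_{\theta_i}(x_i)>0\}+\lambda\big)\phi(x_i),$$
>      and let $\theta_{i+1}$ be the projection of $\theta_i-g_i/(3\sqrt n)$ onto the unit ball.
>    - With $f=\frac1n\sum_{i\le n}f_{\theta_i}$, set $\alpha_{a,\lambda}=(\widehat U[f_+]+2\xi)/\widehat P[f_+]\in(0,\infty]$.
> 2. Return $\widehat\alpha=\min(1,\min_{a,\lambda}\alpha_{a,\lambda})$.

**Theorem 3.** *Algorithm 2 takes $O(n^2)$ stochastic gradient steps. For each fixed $h=f_v$ with $\|v\|\le1$ and $P[h]>0$, with probability at least $1-\delta$,*
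$$\alpha\le\widehat\alpha\le\alpha+\frac{\nu[h_+]+12\xi}{P[h]} .$$
*In particular, if $\gamma>0$, then $0\le\widehat\alpha-\alpha\le12\xi/\gamma$ with this probability.*

**Theorem 4.** *There are absolute constants $c,\gamma_0>0$ with the following property. For every $0<\gamma\le\gamma_0$ and $n\ge\gamma^{-2}$, there exist $\phi$ and $P$ such that every estimator, even one that knows $P$, has*
$$|\widehat\alpha-\alpha|\ge\frac{c}{\gamma\sqrt n\,\log^3(1/\gamma)}$$
*with probability at least $1/3$, for some $\alpha$ and some $N$ with margin at least $\gamma$.*

**Comparison with existing methods.** When $h$ is a multiple of the indicator of a bin $B$, the term $\nu[h_+]/P[h]$ in Theorem 3 equals $\nu(B)/P(B)$. This is the bias term in Corollary 1 of [1]. That result compares with the bins of a supplied classifier. Theorem 3 compares with any function of positive mean in the unit ball, includes the training, and allows the function to change sign. The last feature also distinguishes it from [9].

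## 5 PU-Learning

The estimate can be passed to the unbiased risk of du Plessis et al. [19]. The positive-versus-negative logistic risk is
$$\mathcal R(\theta)=\alpha P[\log(1+e^{-f_\theta})]+\nu[\log(1+e^{f_\theta})]=U[\log(1+e^{f_\theta})]-\alpha P[f_\theta].$$
Let $\widehat\theta$ minimize the convex function $\widehat U[\log(1+e^{f_\theta})]-\widehat\alpha\widehat P[f_\theta]$ over $\|\theta\|\le M$, with $\widehat\alpha$ from Algorithm 2.

**Corollary 1.** *If $\gamma>0$, then with probability at least $1-2\delta$,*
$$\mathcal R(\widehat\theta)\le\inf_{\|\theta\|\le M}\mathcal R(\theta)+28M\xi/\gamma .$$

This is within a factor $O(1/\gamma)$ of the standard supervised bound. It needs neither knowledge of $\alpha$, nor separability, nor a well-specified model.

## 6 When Does a Witness Exist?

A witness $h$ gives the anchor set $\{h>0\}$. We now go in the other direction. In each case below, $N$ is arbitrary apart from avoiding the anchor set, and the features do not depend on that set. Appendix B contains the proofs.

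**Proposition 2.**

*(a) Let $\mathcal X$ be a compact metric space, and let the functions $f_\theta$ be continuous and uniformly dense in $C(\mathcal X)$. If $P(\operatorname{supp}N)<1$, then $\gamma>0$.*

*(b) Fix integers $m,\ell\ge1$ and $\rho\in(0,1)$. There are constants $k,c>0$ and, for each $d\ge m$, a feature map with kernel computable in time $O(d)$, with the following property. Let $P$ be isotropic and log-concave on $\mathbb R^d$. Let $A=\{x:g(Vx)>0\}$, where $V\in\mathbb R^{m\times d}$ has orthonormal rows and $g$ is a polynomial of degree at most $\ell$. If $P(A)\ge\rho$ and $N(A)=0$, then $\gamma\ge cd^{-k/2}$.*

*(c) Let $P$ be uniform on $\{\pm1\}^d$, and let $A$ be accepted by an AND/OR/NOT circuit of size $s$ and depth $r$. Suppose that $P(A)\ge\rho$ and $N(A)=0$. Then normalized monomials of degree at most $k=(\log(4s/\rho))^{O(r^2)}$ give $\gamma\ge\rho/(4(d+1)^k)$.*

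The degrees in (b) and (c) do not depend on the desired accuracy. In (b), Algorithm 2 reaches error $\varepsilon$ with $O(d^k/\varepsilon^2)$ samples at constant confidence. The case $m=\ell=1$ covers halfspaces, including those that miss the mean of $P$.

Could another method succeed when no features admit a good witness? For known $P$, a statistical query algorithm cannot. Such an algorithm adaptively chooses functions $g:\mathcal X\to[-1,1]$ and receives $U[g]$ with an adversarial error of at most $\tau\le1$.

**Proposition 3.** *Fix $P$ and a family $\mathcal A$ of sets. Suppose that a randomized algorithm makes at most $q$ statistical queries of tolerance $\tau$. Suppose that it estimates $\alpha$ within $1/3$, with probability at least $2/3$, whenever $N$ vanishes on some $A\in\mathcal A$. Then a single feature map has margin $\gamma\ge\tau/(7\sqrt q)$ for all such $N$. For a deterministic algorithm, this map has $q+1$ coordinates.*

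The idea of using queries as features follows Daniely and Feldman [20].

## 7 Conclusion and Future Work

When the positive mean lies outside the convex hull of the negatives, retraining produces nearly pure top bins. With bounded features, $\alpha$ can then be estimated efficiently at a nearly optimal, dimension-free rate. This gives a distributional answer to the question in [1], and it covers overlapping classes.

We have not analyzed (TED)$^n$ itself, and we report no experiments. Our guarantees for networks and for logistic reweighting are population statements, and they need a witness that stays available in every round. Handling witnesses that emerge during feature learning is a natural next step. It also remains to close the logarithmic gap in Theorem 4 and to make the degree in Proposition 2(b) explicit.

## A Proofs from Sections 4 and 5

### Proof of Lemma 1

Put $b=\beta/\sqrt{e_*}$, so that $\beta\sqrt{e_t}\le be_t$. Then
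$$a_{t-1}\le\alpha z_t(a_t-b)+(\alpha+e_t)z_tb\le\alpha z_t(a_t-b)+b .$$
Since $z_t\le1/(\alpha+e_*)$, this gives
$$(a_{t-1}-b)_+\le\frac{\alpha}{\alpha+e_*}(a_t-b)_+.$$
Iterate, and use $(a_T-b)_+\le H$. ∎

### Proof of Theorem 1

Let $z_t=P[(f_t)_+^2]^{1/2}$. Assume inductively that $w_{t-1}\ge0$ and $P[w_{t-1}^2]=1$. Taking $g=1$ in (1) shows that $U[(f_t)_+]>0$. Taking $g=f_t$ and applying Cauchy–Schwarz gives
$$0<U[(f_t)_+^2]=P[w_{t-1}f_t]\le z_t .$$
So $w_t$ and $r_t$ are well defined. Put $e_t=r_t-\alpha=\nu[(f_t)_+^2]/z_t^2\ge0$. The last display says that $(\alpha+e_t)z_t\le1$.

By the layer-cake formula,
$$\int_0^\infty2c\,\big(U(f_t\ge c)-r_tP(f_t\ge c)\big)\,dc=0 .$$
If every top bin had ratio above $r_t$, the integrand would be nonnegative, and positive for all small $c>0$. So some top bin has ratio at most $r_t$.

Both remaining claims are trivial if some $e_t$ in the relevant range is zero, so suppose not. For $h\in\mathcal F$, put $a_t=P[w_th]$, $\beta=\nu[h_+^2]^{1/2}$ and $H=P[h_+^2]^{1/2}$. Then $a_0=P[h]$ and $a_T\le H$. Taking $g=h$ in (1) gives
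$$a_{t-1}=\alpha z_ta_t+\nu[(f_t)_+h]\le\alpha z_ta_t+z_t\sqrt{e_t}\,\beta .$$
Lemma 1 now yields
$$P[h]\le\frac\beta{\sqrt{e_*}}+\Big(\frac\alpha{\alpha+e_*}\Big)^TH.$$
For a witness, $\beta=0$, and rearranging proves the first bound. The second is trivial if $\inf_te_t=0$, and otherwise follows by letting $T\to\infty$. ∎

### Proof of Proposition 1

(a) Consider the following five points. The sign of $x_1$ separates the classes. The last row is the residual measure $(1-\sigma(f))P-\sigma(f)U$ at $f(x)=x_2\log4$.

| point | $(1,0)$ | $(79/6,1)$ | $(-1,-1)$ | $(-1,0)$ | $(-1,1)$ |
|---|---|---|---|---|---|
| $P$ | 0.85 | 0.15 | 0 | 0 | 0 |
| $N$ | 0 | 0 | 0.50 | 0.45 | 0.05 |
| $400\times$ residual | 85 | −12 | −20 | −45 | −8 |

The residual integrates $1$, $x_1$ and $x_2$ to zero. The loss is strictly convex in the affine coefficients, so $f$ is its unique minimizer. Its three top bins have ratios $2/3$, $3/4$ and $1$.

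(b) The claim about bins follows from the layer-cake formula as above. For $g\in\mathcal F$, stationarity reads
$$P[W_{t-1}g]=(P+U)[W_tg].$$
Taking $g=1$ gives $P[W_T]=\prod_{t\le T}(1+R_t)^{-1}$. Taking $g=h$ gives $P[W_{t-1}h]\le(1+\alpha)P[W_th]$. Hence
$$P[h]\le(1+\alpha)^TP[W_Th]\le\prod_{t\le T}\frac{1+\alpha}{1+R_t},$$
which proves the bound. ∎

### A uniform deviation bound

**Lemma 2.** *With probability at least $1-5\delta/6$, we have $\|(\widehat P-P)[\phi]\|\le\xi$ and, for both $Q\in\{P,U\}$ and all $\theta$,*
$$\|(\widehat Q-Q)[(f_\theta)_+\phi]\|\le\xi\|\theta\|,\qquad|(\widehat Q-Q)[(f_\theta)_+]|\le\xi\|\theta\| .$$

*Proof.* By homogeneity, it suffices to take $\|\theta\|\le1$. Each of the five claims then concerns the supremum of an empirical process over $[-1,1]$-valued functions. By McDiarmid's inequality, such a supremum exceeds its mean by more than $\sqrt{2\log(6/\delta)/n}$ with probability at most $\delta/6$. It remains to bound each mean by $8/\sqrt n$.

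The class $\{f_\theta\}$ has Rademacher complexity at most $1/\sqrt n$. By contraction, so does $\{(f_\theta)_+\}$. Symmetrization bounds the mean two-sided deviations of these classes by $4/\sqrt n$.

The remaining class consists of the products $(f_\theta)_+f_v$ with $\|v\|\le1$. Write $yz=\psi(y+z)-\psi(y-z)$, where $\psi(s)=s^2/4$ is 1-Lipschitz on $[-2,2]$. By contraction, each of the two terms has complexity at most $2/\sqrt n$. Symmetrization gives $8/\sqrt n$. ∎

### Proof of Theorem 2

We work on the event of Lemma 2. In particular, $|(\widehat Q-Q)[(f_\theta)_+^2]|\le\xi\|\theta\|^2$. If $\widehat P[\phi]=0$, then $P[f_v]\le\xi$ on the unit ball, and there is nothing to prove.

**Part 1: the recursion.** Let $m_t=\widehat P[w_t\phi]$. We have
$$\nabla\widehat L_t(\theta_t)=\widehat U[(f_t)_+\phi]-m_{t-1}+9\xi\theta_t.$$
If $m_{t-1}\ne0$, the stopping rule forces $\theta_t\neq0$ and
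$$z_t\ge\langle m_{t-1},\theta_t\rangle\ge8\xi\|\theta_t\|^2>0.$$
Then $\langle m_t,\theta_t\rangle=z_t>0$, so $m_t\ne0$. Thus every round is well defined.

In the gradient, replace $\widehat U$ by $\alpha P+\nu$, and then $P$ by $\widehat P$. This gives
$$m_{t-1}=\alpha z_tm_t+\nu[(f_t)_+\phi]+9\xi\theta_t+\Delta_t,\qquad\|\Delta_t\|\le3\xi\|\theta_t\|.\tag{2}$$
Define
$$e_t=\frac{\nu[(f_t)_+^2]+6\xi\|\theta_t\|^2}{z_t^2}\ge6\xi .$$
The inner product of (2) with $\theta_t$ gives $z_t\ge(\alpha+e_t)z_t^2$.

Now put $a_t=\langle m_t,v\rangle\le1$ and $\beta^2=\nu[h_+^2]+24\xi$. Take the inner product of (2) with $v$, and apply Cauchy–Schwarz twice:
$$a_{t-1}\le\alpha z_ta_t+\sqrt{\nu[(f_t)_+^2]\,\nu[h_+^2]}+12\xi\|\theta_t\|\le z_t(\alpha a_t+\beta\sqrt{e_t}).$$
So Lemma 1 applies. We have $a_0\ge P[h]-\xi$, and
$$\Big(\frac\alpha{\alpha+e_*}\Big)^T\le(1+6\xi)^{-T}\le\exp(-\xi T)\le\xi.$$
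Therefore $e_*\le\beta^2/(P[h]-2\xi)^2$.

**Part 2: the estimate.** By Lemma 2, $\widehat U[(f_t)_+^2]$ is within $2\xi\|\theta_t\|^2$ of $\alpha z_t^2+\nu[(f_t)_+^2]$. Hence
$$\frac{\nu[(f_t)_+^2]+2\xi\|\theta_t\|^2}{z_t^2}\le\alpha_t-\alpha\le e_t.\tag{3}$$
This proves the two general bounds on $\widehat\alpha$.

Suppose that $\varepsilon:=29\xi/\gamma^2\le1$, and let $v$ attain the margin. Since $\gamma\le1$, we have $\gamma-2\xi\ge27\gamma/29$. So $e_*\le24(29/27)^2\xi/\gamma^2\le\varepsilon$.

**Part 3: the bin.** Let $f$ be the returned classifier, rescaled so that its parameter has norm one. By (3),
$$\nu[f_+^2]+2\xi\le\varepsilon\widehat P[f_+^2]\le\varepsilon P[f_+^2]+\xi .$$
Since $f\le1$, this says that
$$\int_0^12c\,\big(\nu(f\ge c)+\xi-\varepsilon P(f\ge c)\big)\,dc\le0.$$
So some $B=\{f\ge c\}$ satisfies $\nu(B)+\xi\le\varepsilon P(B)$. Both claims about $B$ follow.

**Part 4: computation.** The loss $\widehat L_t$ is $9\xi$-strongly convex and $(1+9\xi)$-smooth. Gradient descent from zero comes within $(\xi/7)\|\theta^*\|$ of the minimizer $\theta^*$ in $O(\xi^{-1}\log(1/\xi))$ steps. Because $\xi\le1/2$, this meets the stopping rule. Multiplying by $T$ gives the stated count. All iterates lie in the span of the sample features, so kernel evaluations suffice. ∎

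### Proof of Theorem 3

There are $O(\xi^{-2})=O(n)$ runs of $n$ steps. On the event of Lemma 2, every candidate satisfies
$$\widehat U[f_+]+2\xi\ge\alpha P[f_+]+\xi\ge\alpha\widehat P[f_+].$$
Hence $\widehat\alpha\ge\alpha$.

Let $\varepsilon=(\nu[h_+]+12\xi)/P[h]$. We may assume that $\alpha+\varepsilon<1$. Choose $a,\lambda\in\Gamma$ with $\alpha-\xi<a\le\alpha$ and $\varepsilon-\xi<\lambda\le\varepsilon$. This choice does not depend on the data. Writing $J=J_{a,\lambda}$, we have
$$J(v)\le\xi+\nu[h_+]-\lambda P[h]\le-10\xi .$$

In this run, the conditional mean $G_i$ of $g_i$ given the past is a subgradient of the convex function $J$ at $\theta_i$. Since $\|g_i\|\le3$, telescoping $\|\theta_i-v\|^2$ gives
$$\sum_i\langle g_i,\theta_i-v\rangle\le3\sqrt n.$$
Each summand lies in $[-6,6]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/6$,
$$\sum_i\langle G_i-g_i,\theta_i-v\rangle\le6\sqrt{2n\log(6/\delta)} .$$
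By convexity, the average iterate satisfies $J(\bar\theta)\le J(v)+6\xi\le-4\xi$. For $f=f_{\bar\theta}$, this implies $U[f_+]\le(a+\lambda)P[f_+]-4\xi$. Since $a+\lambda\le1$, Lemma 2 gives
$$\widehat U[f_+]+2\xi\le(a+\lambda)P[f_+]-\xi\le(a+\lambda)\widehat P[f_+].$$
So $\widehat\alpha\le a+\lambda\le\alpha+\varepsilon$. ∎

### Proof of Theorem 4

We use the standard method of two priors with matching moments. Set
$$K=\lceil4\log_2(1/\gamma)\rceil,\qquad D=\Big\lfloor\frac1{2\gamma^2K}\Big\rfloor\le n,\qquad\eta=\sqrt{\frac{D}{16nK^5}} .$$
Take $\gamma_0$ small enough that $K\ge6$ and $D\geq1$.

**Part 1: the priors.** Let $Z+K\sim\mathrm{Bin}(2K,1/2)$. For $b\in\{0,1\}$, let $\pi_b$ be the law of $Z^2$ given $Z\equiv b\pmod2$. It is supported on $[b,K^2]$.

A finite difference of order $2K$ annihilates polynomials of lower degree, so $\mathbb E[(-1)^ZZ^{2j}]=0$ for $j<K$. Thus $\pi_0$ and $\pi_1$ share all moments of order below $K$. Also,
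$$\pi_b(\{b\})\ge2\Pr(Z=0)\ge1/\sqrt K\ge1/K.$$

Let $\mathcal X=[D]\times\{\pm1\}$. Let $\phi(i,1)$ be the $i$-th standard basis vector, and let $\phi(i,-1)=0$. Let $P$ be uniform on $[D]\times\{1\}$. Under prior $b$, draw $s_1,\dots,s_D$ independently from $\pi_b$, and set
$$U(i,y)=\frac{1/2+y\eta s_i}{D},\qquad\alpha=\frac12+\eta b .$$
This is a distribution because $\eta K^2\le1/4$.

The measure $\nu=U-\alpha P$ is nonnegative and vanishes on $A\times\{1\}$, where $A=\{i:s_i=b\}$. Except with probability $\exp(-D/(8K))$, we have $|A|\ge D/(2K)$. In that case, $v=\mathbf 1_A/\sqrt{|A|}$ certifies a margin of at least $\sqrt{|A|}/D\ge\gamma$.

**Part 2: indistinguishability.** The indices $i$ in the unlabeled sample have the same law under both priors. Put $m=Kn/D$. By a Chernoff bound, each index occurs more than $m$ times with probability at most $2^{-m}\le2^{-K}$.

Condition on the indices, and suppose that none occurs more than $m$ times. The blocks of signs attached to different indices are independent. Relative to uniform signs, one block has density
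$$\mathbb E_{s\sim\pi_b}\prod_j(1+2\eta sy_j)=\sum_S(2\eta)^{|S|}\,\mathbb E_{\pi_b}[s^{|S|}]\prod_{j\in S}y_j .$$
By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$\sum_{j\ge K}(4m\eta^2K^4)^j=\sum_{j\ge K}4^{-j}.$$
So each block contributes at most $2^{-K}$ in total variation. The two laws of the whole sample are therefore within $2D2^{-K}\le\gamma^2$.

It follows that, under one of the priors, the estimator errs by at least $\eta/2$ with probability at least $(1-\gamma^2)/2$. Removing the draws with insufficient margin leaves probability at least $1/3$ when $\gamma_0$ is small. Finally, $\eta\asymp1/(\gamma\sqrt nK^3)$. ∎

### Proof of Corollary 1

The function $\log(1+e^s)-\log2$ is 1-Lipschitz and vanishes at zero. As in Lemma 2, the empirical and population versions of the first term of the risk differ by at most $M\xi$ on the ball, except with probability $\delta/6$. On the event used for Theorem 3,
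$$|\widehat\alpha\widehat P[f_\theta]-\alpha P[f_\theta]|\le M\xi+12M\xi/\gamma.$$
The total deviation is at most $14M\xi/\gamma$, and the excess risk is at most twice this. ∎

## B Proofs from Section 6

### Proof of Proposition 2

(a) Let $g(x)=\operatorname{dist}(x,\operatorname{supp}N)$ and $b=P[g]>0$. Any $f_\theta$ within $b/4$ of $g-b/2$ in uniform norm is a witness.

(b) We use three standard facts. Marginals and weak limits of log-concave laws are log-concave. Isotropic log-concave laws on $\mathbb R^m$ have densities and uniformly exponential tails. Polynomials are dense in $L^2$ of any finite measure on $\mathbb R^m$ with an exponential moment. All constants below depend only on $m,\ell,\rho$.

Let $\mathcal K$ be the set of pairs $(\pi,g)$ in which $\pi$ is isotropic and log-concave on $\mathbb R^m$, $g$ has degree at most $\ell$ and a unit coefficient vector, and $\pi(g>0)\ge\rho$. By the tail bound, any sequence in $\mathcal K$ has a subsequence along which $\pi$ converges weakly and in all moments, and $g$ converges in coefficients. The limit law is isotropic and log-concave. By the portmanteau theorem, the limit pair satisfies $\pi(g\ge0)\ge\rho$, and $\pi(g=0)=0$. So $\mathcal K$ is compact.

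Fix a pair in $\mathcal K$. Approximating $\mathbf 1\{g>0\}$ in $L^2((1+|g|)\pi)$ gives a polynomial $s$ with $\pi[gs^2]>0$. For fixed $s$, this quantity is continuous on $\mathcal K$. By compactness, there are finitely many polynomials $s_j$ and a constant $c_0>0$ such that $\max_j\pi[gs_j^2]\ge c_0$ throughout $\mathcal K$.

Apply this to the law of $Vx$ under $P$, after normalizing $g$. For some $j$, the function
$$h(x)=g(Vx)\,s_j(Vx)^2$$
is nonpositive outside $A$ and has $P[h]\ge c_0$. Its degree is at most a constant $k$, and $P[h^2]\le C_1$.

Let $\Psi(x)=(1,x)^{\otimes k}$. Since $V$ has orthonormal rows, $h=\langle v,\Psi\rangle$ with $\|v\|\le C_2$. The coordinates of $x$ have uniformly bounded moments of each order, so $P[\|\Psi\|^2]\le C_3d^k$. Define
$$\phi=\frac{\Psi}{\max(R,\|\Psi\|)},\qquad R=\frac{2\sqrt{C_1C_3}}{c_0}\,d^{k/2}.$$
Then $f_v$ has the same sign as $h$. By the Cauchy–Schwarz and Markov inequalities,
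$$R\,P[f_v]\ge P[h]-P\big[|h|\,\mathbf 1\{\|\Psi\|>R\}\big]\ge c_0/2 .$$
So $\gamma\ge c_0/(2C_2R)$. The kernel is computed from $\langle\Psi(x),\Psi(x')\rangle=(1+\langle x,x'\rangle)^k$.

(c) Braverman [21] proved that, for the stated $k$, every $k$-wise independent distribution gives $A$ a probability within $\rho/2$ of $P(A)$. By linear programming duality [22], there is then a polynomial $h\le\mathbf 1_A$ of degree at most $k$ with $P[\mathbf 1_A-h]\le\rho/2$.

This $h$ is a witness with $P[h]\ge\rho/2$. Since $P[|h|]\le2$, its Fourier coefficients are at most 2 in absolute value. Let $\phi$ list the $D\le(d+1)^k$ multilinear monomials of degree at most $k$, divided by $\sqrt D$. Then $h=f_v$ with $\|v\|\le2D$, so $\gamma\ge\rho/(4D)$. ∎

### Proof of Proposition 3

For a random seed $\omega$, let $g_1^\omega,\dots,g_q^\omega$ be the queries made when each query $g$ receives the answer $P[g]$. Pad the list with zeros if necessary. In $L^2(\omega;\mathbb R^q)$, define
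$$\Psi(x)=\frac1{2\sqrt q}\big(g_j^\omega(x)-P[g_j^\omega]\big)_{j,\omega}.$$
Then $\|\Psi\|\le1$ and $P[\Psi]=0$.

Fix $A\in\mathcal A$, and let $N'$ be any finitely supported distribution on $\mathcal X\setminus A$. Compare the instances $U=P$, where $\alpha=1$, and $U=N'$, where $\alpha=0$. In both, let the oracle answer $P[g]$ whenever the tolerance permits.

The two runs must give different outputs for a set of seeds of probability at least $1/3$. For each such seed, some $j$ has $|N'[g_j^\omega]-P[g_j^\omega]|>\tau$. Hence
$$\|N'[\Psi]\|\ge r:=\tau/\sqrt{12q}.$$

So the closed convex hull of $\Psi(\mathcal X\setminus A)$ is at distance at least $r$ from the origin. There is therefore a unit vector $\zeta$ with $\langle\zeta,\Psi\rangle\ge r$ outside $A$. The function $h=r-\langle\zeta,\Psi\rangle$ is a witness for every $N$ that vanishes on $A$, and $P[h]=r$.

With $\phi=(1,\Psi)/\sqrt2$, we have $h=f_v$ and $\|v\|\le2$. Thus $\gamma\ge r/2\ge\tau/(7\sqrt q)$. ∎
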